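# An elementary proof of the Descombes–Zhizhina ergodicity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descombes and Zhizhina gave a series condition for the ergodicity of the annealed Euler scheme on a torus, stated in terms of single-spin transition functions. We prove their theorem under the same condition, with one classical identity in place of Dobrushin's criterion. The same identity gives ergodicity of the whole interacting configuration if, in addition, the drift is bounded and the noise variance is non-increasing. An example shows that for the interacting chain the series condition alone is not enough.

## 1 Introduction. Ergodicity of annealing algorithms.

In Bayesian restoration an image is recovered by minimizing the energy of a Gibbs field [2]. One way to search for the minimum is to run a diffusion whose temperature tends to zero [3]. Descombes and Zhizhina [1] discretize this diffusion and let the time step vanish together with the temperature. The main result proved in their paper, [1, Theorem 3], is a condition on the two parameters under which the scheme forgets its initial state. This result is our subject. Their two theorems on approximation at a fixed temperature, whose proofs they refer to other papers, are not treated here.

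The proof in [1], the only one we know, has three parts. It bounds the transition density from below, deduces an estimate in the variation norm and hence on the ergodic coefficient, and invokes Dobrushin's theorem [4]. We keep the first part and remove the other two. Once the lower bound is subtracted from each transition function, the quantity to be estimated becomes a difference of two small non-negative numbers.

This device is not new. It is a form of the minorization argument of Markov and Doeblin, see [5, §2.2], and [6, §2] for the history. The simplification consists in applying it directly. We need no ergodic coefficient, no contraction inequality and no quoted theorem.

We also address a point that the proof in [1] passes over. It multiplies the transition functions of one spin, but in an interacting system one spin is in general not a Markov chain. We therefore prove ergodicity of the whole configuration as well, for a bounded drift and a monotone schedule satisfying the series condition. For this we multiply lower bounds along a path, an idea familiar from annealing on finite sets [2, 7] and from heat kernel estimates [8]. For annealed Euler schemes in $\mathbb R^m$, Tang and Zhou [9] and Bras and Pagès [10] prove more, including concentration near the global minima. They use stronger assumptions on the energy and much heavier tools.

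Section 2 fixes the notation. Section 3 contains the complete proof of the theorem of [1]. The two remaining sections are supplements: section 4 treats the whole configuration, and section 5 shows that some further restriction on the schedule is needed there.

## 2 The model and the Euler approximation

Let $\Lambda\subset\mathbb Z^2$ consist of $m$ sites. Each spin takes values in the circle $\mathbb T=\mathbb R/2s\mathbb Z$, which we identify with $[-s,s)$. For $u\in\mathbb T$, let $|u|\le s$ be its distance from $0$. The energy in [1] has the form

$$H(X)=\beta\sum_{\langle i,j\rangle}U_1(X_i-X_j)+\lambda\sum_{i\in\Lambda}(X_i-\theta_i)^2,\qquad X\in[-s,s)^m. \tag{1}$$

Here the first sum runs over nearest neighbors, $\theta$ is the observed image, and $\beta,\lambda>0$. The drift is $a=-\nabla H$, continued periodically. In sections 3 and 4 its form plays no role, and $a$ may be any Borel function, bounded in section 4.

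Given positive sequences $\sigma_n\to0$ and $\delta_n\to0$, put $v_n=\sigma_n^2\delta_n$. The Euler scheme is

$$Y_i(n+1)=Y_i(n)+\delta_n a_i(Y(n))+\sqrt{v_n}\,\xi_i(n)\pmod{2s}, \tag{2}$$

with independent standard normal variables $\xi_i(n)$. Let $g_n$ be the density of the noise term on $\mathbb T$. Keeping only the largest summand, we get

$$g_n(u)=\frac1{\sqrt{2\pi v_n}}\sum_{l\in\mathbb Z}e^{-(u+2sl)^2/(2v_n)}\ \ge\ \frac{e^{-|u|^2/(2v_n)}}{\sqrt{2\pi v_n}}. \tag{3}$$

The transition function of spin $i$ is

$$P_n^{(i)}(x,A)=\int\kappa^{(i)}_n(x,dX)\int_A g_n\bigl(y-x-\delta_na_i(X)\bigr)\,dy,\qquad x\in\mathbb T. \tag{4}$$

The probability kernel $\kappa_n^{(i)}$ describes the configuration when spin $i$ equals $x$. It is not specified in [1], so we allow it to be arbitrary. For example, the other spins may be frozen, follow prescribed paths, or have their conditional law given $Y_i(n)=x$.

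For any kernels $P_n$ we write $P_{k,n}=P_kP_{k+1}\cdots P_{n-1}$. A chain with transition functions $P_n$ is called *ergodic* if, for every $k$,

$$\lim_{n\to\infty}\ \sup_{x,y,A}\,|P_{k,n}(x,A)-P_{k,n}(y,A)|=0 .$$

The definition in [1] asks for this convergence for $P_n=P_n^{(i)}$, without uniformity in $x,y,A$.

## 3 Ergodic properties of a single spin

**Theorem 1** ([1, Theorem 3]). *Suppose that*

$$\sum_n\frac1{\sigma_n\sqrt{\delta_n}}\,e^{-s^2/(2\sigma_n^2\delta_n)}=\infty. \tag{5}$$

*Then for every site $i$ the chain with transition functions* (4) *is ergodic.*

*Proof.* Write $P_n=P_n^{(i)}$, and let $\nu$ be the uniform distribution on $\mathbb T$. By (3),

$$P_n(x,\cdot)\ge q_n\nu\quad\text{for all }x,\qquad q_n=\frac{2s}{\sqrt{2\pi v_n}}\,e^{-s^2/(2v_n)}.$$

So $Q_n=P_n-q_n\nu$ is a non-negative kernel of total mass $1-q_n$. If a signed measure $\mu$ has total mass zero, then $\mu P_n=\mu Q_n$, and this measure again has total mass zero. Starting from the difference of the point masses at $x$ and $y$, we obtain

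$$P_{k,n}(x,A)-P_{k,n}(y,A)=Q_{k,n}(x,A)-Q_{k,n}(y,A).$$

Both terms on the right lie between $0$ and the total mass of $Q_{k,n}$. Hence

$$|P_{k,n}(x,A)-P_{k,n}(y,A)|\le\prod_{j=k}^{n-1}(1-q_j), \tag{6}$$

and the product tends to zero because $\sum q_j=\infty$ by (5). ∎

**Remark.** The derivation of (6) used only that $P_j(x,\cdot)\ge q_j\nu$ for a probability measure $\nu$ and numbers $q_j\ge0$. It is valid on any state space.

## 4 Ergodic properties of the whole configuration

In this section $P_n$ is the transition function of the chain (2) on $\mathbb T^m$. Its density at $X'$ is $\prod_i g_n(X_i'-X_i-\delta_na_i(X))$.

**Theorem 2.** *Let the drift be bounded and let $\sigma_n,\delta_n\to0$. The chain* (2) *on $\mathbb T^m$ is ergodic in each of the following cases:*

*1) condition* (5) *holds and $\sigma_n\sqrt{\delta_n}$ is non-increasing;*

*2) $\sigma_n\sqrt{\delta_n}\ge c/\sqrt{\ln n}$ for some $c>0$ and all large $n$.*

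*Proof.* In both cases there are a constant $b>0$ and a non-increasing positive sequence $w_n$ such that

$$v_n\ge w_n\ \text{ for large }n,\qquad \sum_n e^{-b/w_n}=\infty. \tag{7}$$

In case 1) take $w_n=v_n$ and $b=s^2/4$, since $v^{-1/2}\le e^{s^2/(4v)}$ for small $v$. In case 2) take $w_n=c^2/\ln n$ and $b=c^2$.

Fix an integer $L\ge18ms^2/b$ and cut $\mathbb T^m$ into $L^m$ cubes of side $h=2s/L$. Let $\nu_C$ be the uniform distribution on the cube $C$. For all large $n$ we have $v_n\ge w_n$, $2\pi v_n\le h^2$ and $\delta_n\sup_{i,X}|a_i(X)|\le h$.

Suppose that the cubes $C$ and $C'$ touch or coincide. For $X\in C$ and $X'\in C'$ we then have $|X'_i-X_i-\delta_na_i(X)|\le3h$ for every $i$. So (3) gives

$$P_n(X,\cdot)\ \ge\ e^{-9mh^2/(2v_n)}\,\nu_{C'}\ \ge\ e^{-b/(Lw_n)}\,\nu_{C'},\qquad X\in C.$$

A fixed cube $C_*$ can be reached from any cube in exactly $L$ such moves: each coordinate advances one interval at a time, and waits once it has arrived. Multiplying the bounds, we get for large $n$

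$$P_{n,n+L}(X,\cdot)\ge e^{-b/w_{n+L}}\,\nu_{C_*}\quad\text{for all }X. \tag{8}$$

The terms of the series in (7) are non-increasing, so it also diverges along $k+L,\,k+2L,\dots$ Now apply (6) to consecutive blocks of $L$ steps starting at time $k$. Use the constants from (8), and use $q=0$ for the finitely many early blocks and for a last incomplete block. The resulting product tends to zero. ∎

**Remark.** Case 1) covers the procedure described in [1], in which both parameters decrease. Case 2) covers the logarithmic schedules of [1, (32)] and removes the restriction $c\ge s/\sqrt2$ imposed there. As in [1], ergodicity means loss of memory. It does not assert convergence to the minimizers of $H$.

## 5 An example with a non-monotone schedule

Monotonicity cannot simply be omitted from case 1), even if only one spin is changed and only that spin is observed. The example uses a double-well potential $U_1$. We make no such claim about the particular potential used in the simulations of [1].

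**Theorem 3.** *There are a volume $\Lambda$, an energy* (1) *with polynomial $U_1$, and positive sequences $\sigma_n,\delta_n\to0$ satisfying* (5), *with the following property. For two initial configurations that differ only at one site $i$, the probabilities of $\{Y_i(n)>0\}$ under* (2) *differ by at least $1/2$ for infinitely many $n$.*

*Proof.* Take $s=1$. Let $\Lambda$ be the boundary of a square with $m=10^4$ sites, numbered cyclically from $0$. Let $\Delta$ be the Laplacian of this cycle. On vectors of mean zero the spectrum of $-\Delta$ lies in $[\gamma,4]$ for some $\gamma>0$. Put $\varepsilon=\gamma/(352m)$ and

$$H(X)=\sum_iU_1(X_i-X_{i+1})+2\sum_iX_i^2,\qquad U_1(t)=-\frac{t^2}2+\frac\varepsilon4(t^2-1)^2 .$$

We pass to the variables $u_i=(-1)^iX_i$, which does not change the law of the noise. A step of size $\delta\le1/4$ without noise is then the map

$$F_i(u)=u_i+\delta\sum_{j=i\pm1}\bigl(u_j-u_i+\varepsilon f(u_i+u_j)\bigr),\qquad f(t)=t-t^3 .$$

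Write $\bar u$ for the mean of the coordinates, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. Set

$$G=\{u\in(-1,1)^m:\ \bar u\ge1/(2m)\},\qquad B=(1/4,\,3/4)^m .$$

*Steps without noise.* Since $|f'|\le11$ on $[-2,2]$, each $F_i$ is non-decreasing in each variable on $[-1,1]^m$. Also $F(t\mathbf 1)=\varphi(t)\mathbf 1$, where $\varphi$ is odd and

$$\varphi(t)-\tfrac12=\bigl(t-\tfrac12\bigr)\bigl(1-8\varepsilon\delta\,t(1+2t)\bigr). \tag{9}$$

The last factor lies in $(0,1)$ for $0<t\le1$. Hence $F$ maps $[-1,1]^m$ into its interior, and maps $B$ into $B$.

We claim that $u^{(n)}=F^n(u)\to\frac12\mathbf 1$ for every $u\in G$. Writing $u=\bar u\mathbf 1+z$, we have

$$F(u)=\varphi(\bar u)\mathbf 1+(I+\delta\Delta)z+\rho,\qquad\|\rho\|\le44\varepsilon\delta\|z\|.$$

As $44\varepsilon\le\gamma/2$, this gives $\|z^{(n)}\|\le(1-\gamma\delta/2)^n\sqrt m$. Consequently

$$\bar u^{(n+1)}=\varphi(\bar u^{(n)})+e_n,\qquad\sum_n|e_n|\le\frac{88\varepsilon}\gamma=\frac1{4m}.$$

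By (9), $\varphi(t)\ge\min(t,\frac12)$ on $(0,1)$, so $\bar u^{(n)}\ge1/(4m)$ for all $n$. Using (9) once more,

$$|\bar u^{(n+1)}-\tfrac12|\le(1-2\varepsilon\delta/m)\,|\bar u^{(n)}-\tfrac12|+|e_n|,$$

and the claim follows.

*One noisy step.* Start in $B$ and make a step with Gaussian noise $Z$ of variance $v$ in each coordinate. After reduction modulo $2$, the new coordinate $i$ is at least $\frac14-5|Z_i|$. Indeed, no reduction occurs if $|Z_i|<\frac14$, and otherwise this bound is at most $-1$.

If $\|Z\|\le2$, the new mean is therefore at least $\frac14-10/\sqrt m>1/(2m)$. The boundary of the cube has probability zero. So the probability of ending outside $G$ is at most

$$\mathrm P(\|Z\|>2)\le e^{-1/v}\,\mathrm E\,e^{\|Z\|^2/(4v)}=2^{m/2}e^{-1/v}. \tag{10}$$

*The schedule.* Put $\tau_r=1/(2\ln r)$. Choose $r_0$ so that $\tau_{r_0}\le1/16$ and $(1+2^{m/2})\sum_{r\ge r_0}r^{-2}<1/4$. Start from $(\frac12,0,\dots,0)\in G$. We define rounds $r=r_0,r_0+1,\dots$ by induction. Round $r$ uses the step $\delta=\sqrt{\tau_r}$ and has two stages.

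1) Let $p$ be the probability of being in $G$ at the start of the round. Make $N_r\ge1$ steps with a constant $\sigma\in(0,1/r)$, chosen so that the chain ends in $B$ with probability at least $p-r^{-2}$. This is possible. By the claim, for large $N_r$ the motion without noise ends in $B$ with probability greater than $p-r^{-2}$. The inequality persists for small $\sigma>0$ by Fatou's lemma, since $B$ is open and that motion stays in the open cube, where $F$ is continuous.

2) Make one step with $\sigma=\tau_r^{1/4}$, so that $v=\tau_r$. By (10), a point of $B$ is sent outside $G$ with probability at most $2^{m/2}r^{-2}$.

This schedule is deterministic, and both parameters tend to zero. Stage 2) of round $r$ contributes $\tau_r^{-1/2}/r\ge1/r$ to the series (5), which therefore diverges.

By the choice of $r_0$, the chain is in $B$ with probability at least $3/4$ at the end of stage 1) of every round. At these times $\mathrm P(Y_0(n)>0)\ge3/4$. By the symmetry $X\mapsto-X$, the same probability is at most $1/4$ for the initial configuration $(-\frac12,0,\dots,0)$. ∎
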